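# Counting the sources of spillovers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized experiment can lower bound the number of units who receive spillovers, without assumptions on interference. We ask how many units can be shown to cause them. We give one-sided intervals for this number that are valid in finite samples under arbitrary interference, and we determine how large any such bound can be. Suppose that the outcomes of $N$ units follow a generalized linear model whose spillover matrix $A$ has columns $a_j$ and bounded absolute row and column sums. Then the largest count that any design and valid analysis can reliably report has order $\sum_j\|a_j\|_2+\max_{\xi\in\{\pm1\}^N}\|A\xi\|_2^2$, up to an unavoidable $O(\sqrt N)$ term. For Bernoulli randomization we find the order with no additive term. The upper limits come from a new sparsification theorem, by which a Gaussian linear model with binary inputs is reproduced exactly from a small random subset of its inputs. On a $d$-regular network with spillovers of total size $\beta$, the fraction of units who can be shown to be sources has order $\beta/\sqrt d+\beta^2$, even when nearly all of them are.

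## 1 Introduction

Choi (2023) showed that a test of no interference can be strengthened into a lower confidence bound on the number of units affected by the treatment of others. Such a bound describes the receiving end of the interference. It does not distinguish a population in which everyone influences their peers from one in which a few units influence everyone. The distinction matters, since in the second case the spillovers could be obtained, or avoided, by attending to those few units.

We therefore study the number of *sources*, meaning units whose treatment can change the outcome of someone else. This number can also be bounded from the randomization alone. The idea is to guess the treatments of one set of units from the outcomes of another. The outcomes carry information only about sources, so accurate guesses imply that sources are numerous. A network or model may be used to form the guesses, and coverage does not depend on its correctness.

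Our main results determine, up to constant factors, how many sources any method with this guarantee can establish. We evaluate methods on data from a generalized linear spillover model, on a network that may be sparse or dense and may have weights of both signs. The answer is a sum of two terms. One measures how well individual treatments can be guessed, and the other how precisely an aggregate of the treatments can be estimated. On regular networks, independent randomization attains the first term, while the second can require a different design.

To show that no method does better, we construct a mechanism with few sources that has exactly the outcome distribution of the model under every treatment assignment. Discarding units at random and reweighting the rest would preserve the mean, but would add non-Gaussian noise. We instead let the weights follow Brownian motions that are absorbed at zero, so that the added noise can be hidden exactly inside the noise of the model.

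## 2 Related Literature

The closest works are Choi (2023, 2024), which bound the number of units affected by the treatment of others, or of distant others. Caughey et al. (2021) bound the number of units with large effects when there is no interference. All of these count receivers. To our knowledge the number of sources has not been studied as an estimand.

Tests of no interference (Aronow, 2012; Athey et al., 2018; Basse et al., 2019) establish that there is at least one source, and we borrow their device of conditioning on focal units. Gao et al. (2026) use indistinguishable mixtures to show that exposure models cannot be tested against unrestricted alternatives. They also give a consistent test of no interference against a linear-in-means model. We test the null of at most $k$ sources, acting arbitrarily, and locate the value of $k$ at which testing becomes impossible. Carpentier and Verzelen (2021) test sparsity in regression, where the null model is itself linear. Guessing randomized inputs from a single output is used for privacy auditing by Steinke et al. (2023). Random saturation designs are studied by Baird et al. (2018).

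Our sparsification theorem resembles a Bernoulli factory (Keane and O'Brien, 1994), in that it samples exactly from a distribution while reading few input bits. We believe the theorem is new, but its proof combines several known ideas:

- reflection coupling of Brownian motions (Lindvall and Rogers, 1986);
- Maurey's completion of a martingale to a Gaussian vector (see Eldan and Lehec, 2014);
- iterated random sparsification controlled by the contraction principle (Talagrand, 1990);
- Grothendieck factorization as a tool for column selection (Bourgain and Tzafriri, 1987; Tropp, 2009).

The factorization is given by the same semidefinite program that Choi (2023) uses for convex relaxation.

## 3 Problem Formulation

### 3.1 Preliminaries

An experiment on $N$ units draws treatments $X\in\{0,1\}^N$ and records outcomes $Y_i=f_i(X)\in\{0,1\}$. The mappings $f=(f_1,\dots,f_N)$ are arbitrary. We write $\xi=2X-1$ for the treatments coded as signs.

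We use $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. For a matrix $A$ with columns $a_j$, let

$$\|A\|_{2,1}=\sum_j\|a_j\|,\qquad \|A\|_{\infty\to2}=\max_{\|z\|_\infty\le1}\|Az\|,$$

where the maximum is attained at a sign vector. Our results are stated in terms of

$$\Gamma(A)=\|A\|_{2,1}+\|A\|_{\infty\to2}^2,\qquad \Gamma_r(A)=\min_{\|A-A'\|_F\le r}\Gamma(A').$$

The function $\Gamma$ is convex, and $\|A\|_F^2\le\Gamma(A)$. Let $\mathcal K$ denote the positive semidefinite matrices whose diagonal entries are at most 1.

### 3.2 Estimand

The set of sources and its size are

$$\mathcal S=\{j:\ f_i\text{ is non-constant in }x_j\text{ for some }i\ne j\},\qquad \kappa=|\mathcal S|.$$

Fix $\alpha\in(0,1/2)$. A *procedure* consists of a design and a statistic $\hat\kappa$, which may share auxiliary randomness. It is *valid* if $P(\hat\kappa>\kappa)\le\alpha$ for every $f$.

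### 3.3 Interval Estimation

#### 3.3.1 Test Statistics

Before the experiment, divide the units into a focal set $F$ and its complement $J$. A *guess* is a prespecified function of $(X_F,Y_F)$. We use three kinds.

1. A *unit-level guess* $g\in[-1,1]^J$ predicts $\xi_J$, and is scored by $g^T\xi_J$.
2. Given a fixed $\Sigma\in\mathcal K$, a *pooled guess* $e\in\mathbb R^J$ with $\|e\|\le1$ predicts the direction of $\Sigma^{1/2}\xi_J$, and is scored by $e^T\Sigma^{1/2}\xi_J$. For example, if $\Sigma_{jk}$ indicates that $j$ and $k$ attend the same school, then $e$ predicts the treatment imbalance of each school.
3. A *saturation guess* $\hat U$ is used with the following *saturation design*. Fix $\sigma\in\{\pm1\}^J$, set $X_F=0$, and draw $U$ uniformly from $[0,1]$. Independently for $j\in J$, let $\xi_j=\sigma_j$ with probability $U$, and $\xi_j=-\sigma_j$ otherwise. The guess is scored by $|\hat U-U|$.

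#### 3.3.2 Interval Construction

With $t=\sqrt{2\log(2/\alpha)}$, the corresponding lower bounds for $\kappa$ are

$$\hat\kappa_1=g^T\xi_J-t\|g\|,\qquad 
\hat\kappa_2=\Big(e^T\Sigma^{1/2}\xi_J-3t\|\Sigma\|^{1/2}\Big)_+^2,\qquad 
\hat\kappa_3=\Big(\frac{\alpha}{5|\hat U-U|}\Big)^2-1 .$$

If $g$ is a sign vector, then $\hat\kappa_1$ is the number of correct guesses minus the number of incorrect ones, less an allowance for chance.

## 4 Theory

We give results on coverage, on exact sparsification, and on the largest attainable bound under the best design and under Bernoulli randomization.

### 4.1 Assumptions

The assumptions below specify a working model, which is used to compare valid procedures. Neither is needed for coverage.

**Assumption 1.** The mappings $f$ are drawn independently of the design, according to

$$f_i(X)=1\big\{\varepsilon_i\le\Psi\big(b_i(X_i)+(A\xi)_i\big)\big\},$$

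where $\varepsilon_1,\dots,\varepsilon_N$ are independent and uniform on $[0,1]$, and $A\in\mathbb R^{N\times N}$ has zero diagonal.

Here $b_i$ holds the baseline and direct effect of unit $i$, and column $a_j$ holds the spillovers sent by unit $j$. Assumption 2 bounds the total spillover sent or received by a unit, but not its number of neighbors.

**Assumption 2.** The values $|b_i(x)|$ and the absolute row and column sums of $A$ are at most $\Lambda$. The link $\Psi$ is infinitely differentiable on a neighborhood of $[-2\Lambda,2\Lambda]$, where it satisfies $0<\Psi<1$ and $\Psi'>0$.

Probit, logit and linear probability models are all included. Throughout, $c$ and $C$ denote positive constants that depend only on $(\alpha,\Lambda,\Psi)$ and may change from line to line.

Say that a count $k\ge0$ is *certifiable* if some valid procedure has $P(\hat\kappa\ge k)\ge1-\alpha$ under the working model. Let $\kappa^{\rm opt}$ be the supremum of the certifiable counts. Let $\kappa^{\rm Ber}$ be the same supremum when the design must be *Bernoulli*, meaning that treatments are independent fair coin flips. In both definitions the procedure may be tailored to $(A,b,\Psi)$.

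### 4.2 Interval Coverage

Theorem 1 covers the three bounds of Section 3.3. Appendix A contains the proof.

**Theorem 1.** *For every $N$ and every choice of guesses, $\hat\kappa_1$ and $\hat\kappa_2$ are valid under the Bernoulli design, and $\hat\kappa_3$ is valid under the saturation design.*

### 4.3 Exact Sparsification

Theorem 2 is our main tool, and holds for an arbitrary matrix. Its proof is in Appendix B.

**Theorem 2.** *For every $A\in\mathbb R^{n\times N}$ there is a random pair $(\tilde A,\zeta)\in\mathbb R^{n\times N}\times\mathbb R^n$ such that*

$$\tilde A\xi+\zeta\sim N(A\xi,I_n)\qquad\text{for every }\xi\in\{\pm1\}^N,$$

*and the expected number of nonzero columns of $\tilde A$ is at most $240\,\Gamma(A)$.*

*Remark.* The pair is drawn without knowledge of $\xi$. There is no approximation error, and the constant does not depend on either dimension. We have not tried to optimize it.

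### 4.4 Optimal Designs

Theorem 3 answers the question posed in the introduction. We prove it in Appendix C.

**Theorem 3.** *Let Assumptions 1 and 2 hold. There are random outcome mappings $\tilde f$, with at most $C\,\Gamma(A)$ sources in expectation, such that the vectors $\tilde f(x)$ and $f(x)$ have the same distribution for every $x\in\{0,1\}^N$. Moreover,*

$$c\,\Gamma(A)-C\sqrt N\ \le\ \kappa^{\rm opt}\ \le\ C\,\Gamma(A).$$

*Remark.* The term $\sqrt N$ cannot be replaced by one of smaller order. Let $A$ be $\delta/\sqrt N$ times a cyclic permutation matrix, so that $\Gamma(A)\ge\delta\sqrt N$. Under any design, the data are within Kullback–Leibler divergence $C\delta^2$ of the model with $A=0$. Hence $\kappa^{\rm opt}=0$ for a small constant $\delta$.

*Remark.* The upper bound applies to every design, including cluster randomization and sampling without replacement, and to an analyst who knows the working model. The lower bound is attained by the procedures of Section 3.3, with guesses built from that model. We do not claim that one procedure attains it for all $A$ simultaneously.

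### 4.5 Bernoulli Designs

Independent randomization cannot detect a perturbation of $A$ with small Frobenius norm. Theorem 4, proven in Appendix D, shows that this is its only additional limitation.

**Theorem 4.** *Let Assumptions 1 and 2 hold. There are constants $r,R>0$, depending only on $(\alpha,\Lambda,\Psi)$, such that*

$$c\,\Gamma_R(A)\ \le\ \kappa^{\rm Ber}\ \le\ C\,\Gamma_r(A).$$

*Remark.* Up to constants, a Bernoulli experiment can therefore certify $k$ sources exactly when $A$ is separated in Frobenius norm from the convex set $\{\Gamma\le k\}$.

## 5 Example

Let $G$ be the adjacency matrix of a $d$-regular graph, and consider the linear-in-means model $A=\beta G/d$. Take $\Lambda=1$ and $0<\beta\le\min(1,r)$, and suppose that $\beta^2N/d$ exceeds a large constant.

Independently across units, each outcome mapping depends on all of the unit's neighbors with probability at least $c\beta$. A given unit thus fails to be a source with probability at most $e^{-c\beta d}$, and nearly all units are sources when $\beta d$ is large.

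Here $\Gamma(A)=N(\beta/\sqrt d+\beta^2)$, and Theorem 3 shows that $\kappa^{\rm opt}$ has this order on every such graph. We also have $\Gamma_R(A)\ge N\beta/\sqrt d-R\sqrt N$, so Bernoulli randomization always attains the first term. Whether it attains the second depends on the graph.

*Groups.* Let $G$ consist of disjoint cliques. Let $\xi$ be constant on each clique, with independent random signs. Then $\|A\xi\|=\beta\sqrt N$, while $\mathbb E\|(A-A')\xi\|^2\le R^2(d+1)$ whenever $\|A-A'\|_F\le R$. Hence $\Gamma_R(A)\ge c\beta^2N$.

*Expanders.* Suppose that all eigenvalues of $G$ other than the largest are at most $3\sqrt d$ in magnitude. This holds with high probability for random regular graphs of fixed degree (Friedman, 2008). The matrix $A'=A-\beta\mathbf 1\mathbf 1^T/N$ has $\|A-A'\|_F=\beta$ and $\Gamma(A')\le N(\beta/\sqrt d+9\beta^2/d)$. The second term is therefore lost, although a saturation design recovers it.

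| Network | Bernoulli design | Best design |
|---|---|---|
| Groups | $\beta/\sqrt d+\beta^2$ | $\beta/\sqrt d+\beta^2$ |
| Expander | $\beta/\sqrt d$ | $\beta/\sqrt d+\beta^2$ |

*Table 1: Order of the largest certifiable fraction of sources.*

We can compare these counts with the estimand $\psi$ of Choi (2023), the number of units whose outcome differs from its value under isolated treatment. Modify the working model by dropping the term $A\xi$ at assignments with at most one treated unit. Under the Bernoulli design this changes the data with probability at most $(N+1)2^{-N}$, and it gives

$$\mathbb E\psi\le C\sum_i\mathbb E|(A\xi)_i|\le CN\beta/\sqrt d.$$

By Markov's inequality, for large $N$ no valid bound for $\psi$ can certify a larger order. In large groups, a Bernoulli experiment can thus establish many more sources than affected units.

## A Proof of Theorem 1

Let $B=\mathcal S\cap J$. By the definition of a source, $Y_F$ is a function of $(X_F,X_B)$, and so is every guess.

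Under the Bernoulli design, condition on $(X_F,X_B)$. For any vector $g$ determined by these variables, Hoeffding's inequality gives

$$P\Big(\sum_{j\in J\setminus B}g_j\xi_j>t\|g\|\Big)\le\alpha/2. \tag{1}$$

A unit-level guess has $\sum_{j\in B}g_j\xi_j\le\kappa$, so $\hat\kappa_1$ is valid.

For $\hat\kappa_2$, apply (1) to $g=\Sigma^{1/2}e$, whose norm is at most $\|\Sigma\|^{1/2}$. The rest of the score is at most $\|\Sigma^{1/2}\xi'\|$, where $\xi'$ equals $\xi$ on $B$ and zero elsewhere. This norm has second moment $\sum_{j\in B}\Sigma_{jj}\le\kappa$, and it is a convex $2\|\Sigma\|^{1/2}$-Lipschitz function of $X_B$. A convex 1-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by more than $t$ with probability at most $e^{-t^2/2}$ (Boucheron et al., 2013, Thm. 6.10). Thus $\|\Sigma^{1/2}\xi'\|\le\sqrt\kappa+2t\|\Sigma\|^{1/2}$ with probability at least $1-\alpha/2$, and $\hat\kappa_2$ is valid.

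For $\hat\kappa_3$, let $n=|B|$. Summing over the values of $\xi_B$, each of which determines $\hat U$, gives

$$P(|\hat U-U|<\delta)\le2\delta\sum_{k=0}^n\binom nk\max_{u\in[0,1]} u^k(1-u)^{n-k}.$$

The sum is that of Shtarkov (1987). By Stirling's bounds, its terms with $0<k<n$ are at most $\sqrt{n/(2\pi k(n-k))}$. By convexity, $\sum_{0<k<n}(k(n-k))^{-1/2}\le\int_0^n(x(n-x))^{-1/2}dx=\pi$. The sum is therefore at most $2+\sqrt{\pi n/2}\le2.5\sqrt{\kappa+1}$. Taking $\delta=\alpha/(5\sqrt{\kappa+1})$ completes the proof. ∎

## B Proof of Theorem 2

### B.1 Preliminaries

We use the little Grothendieck inequality in its dual form (Nesterov, 1998; see also Tropp, 2009).

**Theorem 5.** *For every matrix $A$ there is a diagonal $D\succeq A^TA$ with $\operatorname{tr}D\le\frac\pi2\|A\|_{\infty\to2}^2$.*

We also use the following standard inequality. It results from Jensen's inequality and the one-sided contraction principle (Boucheron et al., 2013, Thm. 11.6), applied conditionally on the values $|y_i-y_i'|$.

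**Theorem 6.** *Let $y_1,\dots,y_n$ be independent, centered and square integrable, and let $y'$ be an independent copy of $y$. Let $\mathcal T\subset\mathbb R^n$ be compact with $0\in\mathcal T$, and let $\varphi$ be 1-Lipschitz with $\varphi(0)=0$. Then for $q\in\{1,2\}$,*

$$\mathbb E\Big(\sup_{z\in\mathcal T}\sum_iy_i\varphi(z_i)\Big)^q\le\mathbb E\Big(\sup_{z\in\mathcal T}\sum_i(y_i-y_i')z_i\Big)^q .$$

Lemma 1 describes one round of the construction, which spends noise variance $v$ in order to remove columns.

**Lemma 1.** *Let $A$ have $m$ nonzero columns, and let $v>0$. There is a random pair $(w,\zeta)$, with $w_j\ge0$ and $\mathbb Ew_j=1$, such that $A_w=A\operatorname{diag}(w)$ has the following properties.*

1. *$A_w\xi+\zeta\sim N(A\xi,vI)$ for every sign vector $\xi$.*
2. *The expected number of nonzero columns of $A_w$ is at most $\sqrt{m/v}\,\|A\|_{\infty\to2}$.*
3. *$\mathbb E\big(\|A_w\|_{\infty\to2}-\|A\|_{\infty\to2}\big)_+^2\le3.2\sqrt v\,\|A\|_{2,1}$.*

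### B.2 Proof of Theorem 2

Write $\Gamma=\Gamma(A)$, which we may assume is positive. Choose $K\ge1$ with $N\le\frac{14}{15}16^{K+2}\Gamma$, and let $v_k=15\cdot16^{-k}$. Set $A_K=A$. For $k=K,\dots,1$, apply Lemma 1 to $(A_k,v_k)$ with fresh randomness to obtain $(w^k,\zeta^k)$, and set $A_{k-1}=A_k\operatorname{diag}(w^k)$.

Fix $\xi$. Given the earlier rounds, $A_{k-1}\xi+\zeta^k-A_k\xi$ is $N(0,v_kI)$, so these increments are independent. Their variances sum to $1-16^{-K}$. The distributional claim therefore holds for $\tilde A=A_0$ and $\zeta=\sum_k\zeta^k+4^{-K}Z$, where $Z$ is an independent standard normal vector.

It remains to count columns. The weights are nonnegative with mean one, so $\mathbb E\|A_k\|_{2,1}=\|A\|_{2,1}$ for all $k$. Property 3 and Minkowski's inequality then give

$$\big(\mathbb E\|A_k\|_{\infty\to2}^2\big)^{1/2}\le\|A\|_{\infty\to2}+\sqrt{3.2\|A\|_{2,1}}\sum_{l\ge1}v_l^{1/4}\le\sqrt{14\,\Gamma}.$$

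The last step uses $\sum_lv_l^{1/4}=15^{1/4}$, Cauchy–Schwarz, and $1+3.2\sqrt{15}<14$.

Let $n_k$ be the expected number of nonzero columns of $A_k$. Property 2 and Cauchy–Schwarz give

$$n_{k-1}\le\sqrt{14\,\Gamma\,n_k/v_k}.$$

The bound $n_k\le\frac{14}{15}16^{k+2}\Gamma$ holds at $k=K$, and this recursion carries it from $k$ to $k-1$. Hence $n_0\le\frac{14}{15}\cdot256\,\Gamma<240\,\Gamma$. ∎

### B.3 Proof of Lemma 1

Give the zero columns weight 1 and set them aside. For the others, take $D$ from Theorem 5, chosen measurably in $A$. Then $D_{jj}\ge\|a_j\|^2>0$ and $AD^{-1}A^T\preceq I$.

Let $B_j$ be independent Brownian motions started at 1, and let $T_j$ be the time at which $B_j$ first hits 0. Define

$$\tau_j=\min(T_j,\,v/D_{jj}),\qquad w_j=B_j(\tau_j),\qquad Q=\sum_j\tau_ja_ja_j^T.$$

Then $w_j\ge0$, $\mathbb Ew_j=1$ and $Q\preceq vI$. Let $\zeta=(vI-Q)^{1/2}Z$ for an independent standard normal vector $Z$.

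*Property 1.* Fix $z\in\mathbb R^n$ and put $\theta_j=\xi_ja_j^Tz$. Since $\xi_j^2=1$, we have $z^TQz=\sum_j\theta_j^2\tau_j$. Integrating over $Z$ first,

$$\mathbb E\,e^{\mathrm i z^T(A_w\xi+\zeta-A\xi)}=e^{-v\|z\|^2/2}\prod_j\mathbb E\,e^{\mathrm i\theta_j(w_j-1)+\theta_j^2\tau_j/2}.$$

Each factor in the product equals 1, by optional stopping of the exponential martingale at the bounded time $\tau_j$.

*Property 2.* The reflection principle gives $P(T_j>u)\le\sqrt{2/(\pi u)}$. Hence

$$\sum_jP(w_j\ne0)\le\sum_j\sqrt{\frac{2D_{jj}}{\pi v}}\le\sqrt{\frac{2m\operatorname{tr}D}{\pi v}}\le\sqrt{m/v}\,\|A\|_{\infty\to2}.$$

*Property 3.* Integrating the same tail bound gives

$$\operatorname{Var}w_j=\mathbb E\tau_j\le2\sqrt{\frac{2v}{\pi D_{jj}}}\le\frac{1.6\sqrt v}{\|a_j\|}.$$

Since $\|A_w\|_{\infty\to2}=\sup_{\|z\|\le1}\sum_jw_j|a_j^Tz|$, the increase in norm is at most $\sup_{\|z\|\le1}\sum_j(w_j-1)|a_j^Tz|$. By Theorem 6, the second moment of this supremum is at most

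$$\mathbb E\Big\|\sum_j(w_j-w_j')a_j\Big\|^2=2\sum_j\|a_j\|^2\operatorname{Var}w_j\le3.2\sqrt v\,\|A\|_{2,1}.\qquad∎$$

## C Proof of Theorem 3

### C.1 Preliminaries

We need three lemmas, whose proofs are deferred to Appendix E. The first expresses a general link through Gaussian noise with a random scale.

**Lemma 2.** *There is a random pair $(s,h)$ taking countably many values, with $s>0$, $\mathbb Es^4\le C$ and $h:\mathbb R\to[0,1]$, such that $\mathbb E\,h(s\eta+Z)=\Psi(\eta)$ for all $|\eta|\le2\Lambda$. Here $Z$ is an independent standard normal variable.*

Let $(s_i,h_i)$ be independent copies of this pair, and let $S=\operatorname{diag}(s_1,\dots,s_N)$. The second lemma controls the effect of these scales. For any $N\times N$ matrix $A'$, define

$$W(A')=\sup_{\|z\|_\infty\le1}\sum_is_i^2\min\{(A'z)_i^2,\Lambda^2\}.$$

**Lemma 3.** *For every $A'$, we have $\mathbb E\big[\|SA'\|_{2,1}+W(A')\big]\le C\,\Gamma(A')$.*

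The third records what the procedures of Section 3.3 achieve.

**Lemma 4.** *Let Assumptions 1 and 2 hold. For any focal set $F$, let $M$ be the $F\times J$ submatrix of $A$, with columns $m_j$. For all $\lambda\in[0,1]^J$ and $\Sigma\in\mathcal K$,*

$$\sum_j\lambda_j\|m_j\|\le C(\kappa^{\rm Ber}+\|\lambda\|), \tag{2}$$

$$\operatorname{tr}(M\Sigma M^T)\le C(\kappa^{\rm Ber}+1+\|\Sigma\|), \tag{3}$$

$$\|M\|_{\infty\to2}^2\le C(\kappa^{\rm opt}+1). \tag{4}$$

### C.2 Proof of Theorem 3

*Upper bound.* Let $M'$ be any $N\times N$ matrix determined by $S$. Given the pairs $(s_i,h_i)$, draw $(\tilde M,\zeta)$ by applying Theorem 2 to $M'$. With independent uniform variables $\varepsilon_i$, define

$$\tilde f_i(X)=1\big\{\varepsilon_i\le h_i\big(s_ib_i(X_i)+(\tilde M\xi+\zeta)_i\big)\big\}. \tag{5}$$

Every source of $\tilde f$ indexes a nonzero column of $\tilde M$, so the expected number of sources is at most $240\,\mathbb E\Gamma(M')$. Validity holds conditionally on $\tilde f$. By Markov's inequality, a valid procedure applied to $\tilde f$ therefore satisfies

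$$P_{\tilde f}(\hat\kappa\ge k)\le\alpha+240\,\mathbb E\Gamma(M')/k\qquad\text{for all }k>0. \tag{6}$$

Now take $M'=SA$. Fix $X$ and let $\eta_i=b_i(X_i)+(A\xi)_i$. Given the pairs $(s_i,h_i)$, the arguments of the $h_i$ in (5) are independent $N(s_i\eta_i,1)$ variables. By Lemma 2, the entries of $\tilde f(X)$ are then independent with means $\Psi(\eta_i)$, as in the working model.

Since $|(Az)_i|\le\Lambda$ whenever $\|z\|_\infty\le1$, we have $\Gamma(SA)=\|SA\|_{2,1}+W(A)$. Lemma 3 gives $\mathbb E\Gamma(SA)\le C\Gamma(A)$, which proves the first claim. By (6), a certifiable $k>0$ satisfies $1-2\alpha\le C\Gamma(A)/k$.

*Lower bound.* Let $A^F$ be the $F\times J$ submatrix of $A$, padded with zeros. Because $A$ has zero diagonal, a uniformly random subset $F$ satisfies

$$A=4\,\mathbb E_F A^F. \tag{7}$$

Taking $\lambda=\mathbf 1$ in (2) and adding (4) gives $\Gamma(A^F)\le C(\kappa^{\rm opt}+\sqrt N)$ for every $F$. By convexity, $\Gamma(A)\le16\,\mathbb E_F\Gamma(A^F)$, and the result follows. ∎

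## D Proof of Theorem 4

Both directions use the following duality lemma, which is proven in Appendix E.

**Lemma 5.** *Let $M$ be a matrix with columns $m_j$, and let $k,\rho\ge0$. Suppose that*

$$\sum_j\lambda_j\|m_j\|\le k+\rho\|\lambda\|\qquad\text{and}\qquad\operatorname{tr}(M\Sigma M^T)\le k+\rho^2\|\Sigma\|$$

*for all $\lambda$ with entries in $[0,1]$ and all $\Sigma\in\mathcal K$. Then $\Gamma_{3\rho}(M)\le2k$.*

*Lower bound.* By (2), (3) and Lemma 5, there is a constant $R_0$ such that $\Gamma_{R_0}(A^F)\le C(\kappa^{\rm Ber}+1)$ for every $F$. Averaging the minimizers as in (7) gives a matrix $A'$ with

$$\|A-A'\|_F\le4R_0,\qquad\Gamma(A')\le C_0(\kappa^{\rm Ber}+1).$$

Let $R=4R_0+\sqrt{2C_0}$. If $\kappa^{\rm Ber}\ge1$, then $\Gamma_R(A)\le2C_0\kappa^{\rm Ber}$. Otherwise $\|A'\|_F^2\le\Gamma(A')\le2C_0$, so that $\|A\|_F\le R$ and $\Gamma_R(A)=0$.

*Upper bound.* Let $A'$ attain $\Gamma_r(A)$, with $r$ to be chosen, and put $\Delta=A-A'$. We verify the conditions of Lemma 5 for the matrix $SA$. First,

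$$\sum_j\lambda_j\|Sa_j\|\le\|SA'\|_{2,1}+\|S\Delta\|_F\|\lambda\|.$$

Next, if $\|z\|_\infty\le1$ then $|(Az)_i|\le\min\{|(A'z)_i|,\Lambda\}+|(\Delta z)_i|$, and hence

$$\|SAz\|^2\le2W(A')+2\|S\Delta z\|^2. \tag{8}$$

Given $\Sigma\in\mathcal K$, draw $g\sim N(0,\Sigma)$ and let $z_j=\sqrt{\Sigma_{jj}}\operatorname{sign}(g_j)$. Let $\Omega$ be the correlation matrix of $g$, with degenerate coordinates treated as uncorrelated. The arcsine formula gives

$$\mathbb Ez_jz_l=\sum_{n\ge0}q_n\Sigma_{jl}\Omega_{jl}^{2n},$$

where the $q_n$ are nonnegative, sum to 1, and have $q_0=2/\pi$. By the Schur product theorem, $\frac2\pi\Sigma\preceq\mathbb Ezz^T\preceq\|\Sigma\|I$. Averaging (8) over $z$ therefore yields

$$\operatorname{tr}(SA\Sigma A^TS)\le\pi W(A')+\pi\|S\Delta\|_F^2\|\Sigma\|.$$

Apply Lemma 5 with $\rho=2\|S\Delta\|_F$, and then Lemma 3. We obtain a matrix $M'$, determined by $S$, with

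$$\|SA-M'\|_F\le6\|S\Delta\|_F,\qquad\mathbb E\Gamma(M')\le C\,\Gamma_r(A).$$

Compare the mechanism (5) built from $M'$ with the one built from $SA$, which reproduces the working model. Given $X$ and the pairs $(s_i,h_i)$, their outcomes are the same randomized function of two Gaussian vectors. These vectors have identity covariance, and their means differ by $(SA-M')\xi$. Under the Bernoulli design, the total variation distance between the two laws of the data is thus at most

$$\mathbb E\|(SA-M')\xi\|\le\big(\mathbb E\|SA-M'\|_F^2\big)^{1/2}\le6r\sqrt{\mathbb Es^2}.$$

Choose $r$ so that the right side equals $(1-2\alpha)/2$. By (6), a count $k>0$ that is certifiable under this design satisfies $(1-2\alpha)/2\le C\Gamma_r(A)/k$. ∎

## E Proof of Lemmas 2–5

### E.1 Proof of Lemma 2

Extend the restriction of $\Psi$ to $[-2\Lambda,2\Lambda]$ to a smooth periodic function with values in $[3\delta,1-3\delta]$, for some $\delta>0$. Write its Fourier series as $\sum_{k\ge0}d_k\cos(k\omega\eta+\theta_k)$, where the $d_k\ge0$ decay faster than any power of $k$. Let $q_k=2\sqrt e\,d_k$, and choose $K$ so that $q=\sum_{k>K}q_k\le\delta$.

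For each $k>K$, with probability $q_k$ take $s=k\omega$ and $h(y)=(1+\cos(y+\theta_k))/2$. Since $\mathbb E\cos(u+Z)=e^{-1/2}\cos u$, these cases contribute

$$q/2+\sum_{k>K}d_k\cos(k\omega\eta+\theta_k)$$

to the expectation $\mathbb E\,h(s\eta+Z)$.

For the low frequencies, let

$$H(u)=\sum_{k\le K}d_k\,e^{k^2\omega^2/(2s_0^2)}\cos(k\omega u+\theta_k),$$

with $s_0$ large enough that $H$ takes values in $[\delta,1-\delta]$. With the remaining probability $1-q$, take $s=s_0$ and $h(y)=(H(y/s_0)-q/2)/(1-q)$, which lies in $[0,1]$. This case contributes $\sum_{k\le K}d_k\cos(k\omega\eta+\theta_k)-q/2$.

The contributions sum to $\Psi(\eta)$. The decay of $d_k$ makes $\mathbb Es^4$ finite. ∎

### E.2 Proof of Lemma 3

Jensen's inequality gives $\mathbb E\|SA'\|_{2,1}\le\sqrt{\mathbb Es^2}\,\|A'\|_{2,1}$. The function $u\mapsto\min(u^2,\Lambda^2)$ is $2\Lambda$-Lipschitz. Applying Theorem 6 with $y_i=s_i^2-\mathbb Es^2$,

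$$\begin{aligned}
\mathbb EW(A')&\le\mathbb Es^2\,\|A'\|_{\infty\to2}^2+2\Lambda\sum_j\mathbb E\Big|\sum_i(y_i-y_i')A'_{ij}\Big|\\
&\le\mathbb Es^2\,\|A'\|_{\infty\to2}^2+2\Lambda\sqrt{2\,\mathbb Es^4}\,\|A'\|_{2,1}.\qquad∎
\end{aligned}$$

### E.3 Proof of Lemma 4

We condition on $X_F$ throughout, and all bounds are uniform in its value. Write $\xi$ for $\xi_J$ and $Y$ for $Y_F$. Let $\eta_i$ be the argument of $\Psi$ for unit $i$, and let $p_i=\Psi(\eta_i)$. Put $\bar Y=Y-\mathbb EY$ and $\bar p=p-\mathbb Ep$.

For a function of $\xi$, let $\partial_j$ denote half the difference between its values at $\xi_j=1$ and $\xi_j=-1$, with $\varepsilon$ held fixed. Let $\gamma>0$ be the minimum of $\Psi'$ on $[-2\Lambda,2\Lambda]$. By the mean value theorem, $\partial_jp_i$ has the sign of $M_{ij}$, and

$$\gamma|M_{ij}|\le|\partial_jp_i|\le C|M_{ij}|,\qquad|\partial_jp_i-\Psi'(\eta_i)M_{ij}|\le CM_{ij}^2. \tag{9}$$

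The matrix $\partial p=(\partial_jp_i)$ has bounded absolute row and column sums, so $\|\partial p\|\le C$. Under any product law for $\xi$, the Efron–Stein inequality gives $\operatorname{Var}\phi(\xi)\le\sum_j\mathbb E(\partial_j\phi)^2$ for every function $\phi$. As the outcomes are independent given $\xi$, it follows that

$$\operatorname{Cov}(p)\preceq CI,\qquad\operatorname{Cov}(Y)\preceq CI. \tag{10}$$

**Proof of (2).** Let $\hat m_j=m_j/\|m_j\|$, or $\hat m_j=0$ if $m_j=0$, and denote its entries by $\hat m_{ij}$. For a constant $K\ge2$ chosen below, let $u_j$ be $\hat m_j^T\bar Y/K$ clipped to $[-1,1]$. Use the unit-level guess $g_j=\lambda_ju_j$. If $\bar u_j$ denotes the average of $u_j$ over $\xi_j$, then

$$g^T\xi=\sum_j\lambda_j\xi_j\bar u_j+\sum_j\lambda_j\partial_ju_j. \tag{11}$$

We first show that the first sum is small. For $j\ne k$ we have $\mathbb E[\xi_j\xi_k\bar u_j\bar u_k]=\mathbb E[\partial_k\bar u_j\,\partial_j\bar u_k]$. The inequality $2ab\le a^2+b^2$ and Jensen's inequality then give

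$$\mathbb E\Big(\sum_j\lambda_j\xi_j\bar u_j\Big)^2\le\sum_j\lambda_j^2\Big(1+\sum_k\mathbb E(\partial_ku_j)^2\Big).$$

Given $\xi$, the variables $\partial_kY_i$ are independent over $i$, take values in $\{0,\operatorname{sign}(M_{ik})/2\}$, and have means $\partial_kp_i$. Since $|\partial_ku_j|\le|\hat m_j^T\partial_kY|$,

$$\sum_k\mathbb E(\partial_ku_j)^2\le\sum_{i,k}\hat m_{ij}^2\,\mathbb E|\partial_kp_i|+\mathbb E\|(\partial p)^T\hat m_j\|^2\le C.$$

The first sum in (11) therefore has second moment at most $C\|\lambda\|^2$.

For the second sum, let $\mu=\sum_j\lambda_j\|m_j\|$ and

$$\delta_j=\hat m_j^T\partial_jY=\sum_i|\hat m_{ij}||\partial_jY_i|.$$

Let $E_j$ be the event that $|\hat m_j^T\bar Y|>K$ for at least one of the two values of $\xi_j$. Clipping is monotone, so $\partial_ju_j\ge\delta_j(1-1_{E_j})/K$.

Given $\xi$, the sum $\sum_j\lambda_j\delta_j$ has mean at least $\gamma\mu$ by (9). By independence over $i$, followed by the Minkowski and Cauchy–Schwarz inequalities, its conditional variance is at most

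$$C\sum_i\Big(\sum_j\lambda_j|\hat m_{ij}||M_{ij}|^{1/2}\Big)^2\le C\Lambda\|\lambda\|^2.$$

It remains to bound the loss from clipping. For each $i$, the event $E_j$ implies that $|\sum_{l\ne i}\hat m_{lj}\bar Y_l|>K-1$ for some value of $\xi_j$. This larger event does not involve $\varepsilon_i$, and by (10) its probability is at most $C/(K-1)^2$. Integrating over $\varepsilon_i$ first and using (9),

$$\mathbb E\sum_j\lambda_j\delta_j1_{E_j}\le\frac{C}{(K-1)^2}\sum_{i,j}\lambda_j|\hat m_{ij}||M_{ij}|=\frac{C\mu}{(K-1)^2}.$$

Choose $K$ so that, by Markov's inequality, this loss exceeds $\gamma\mu/2$ with probability at most $\alpha/3$. Apply Chebyshev's inequality at level $\alpha/3$ to each of the two second-moment bounds. With probability at least $1-\alpha$,

$$\hat\kappa_1\ge\frac{\gamma\mu}{2K}-C\|\lambda\|.$$

Since $\hat\kappa_1$ is valid, this proves (2). Taking $\lambda_j=\|m_j\|/\Lambda$ in (2) also yields

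$$\|M\|_F^2\le C(\kappa^{\rm Ber}+1). \tag{12}$$

**Proof of (3).** Let $m=\operatorname{tr}(M\Sigma M^T)$ and $H=M\Sigma$. Then $|H_{ij}|\le\Lambda$ and $\|H\|_F^2\le m\|\Sigma\|$. Let $q=\Sigma^{1/2}M^T\bar Y$, and use the pooled guess $e=q/\|q\|$, with $e=0$ if $q=0$. Its score is $T/\|q\|$, where $T=\bar Y^TH\xi$.

By (10), $\mathbb E\|q\|^2\le Cm$. By (9) and the nonnegativity of the diagonal of $M\Sigma M^T$,

$$\mathbb ET=\sum_{i,j}H_{ij}\,\mathbb E\partial_jp_i\ge\gamma m-C\|M\|_F^2.$$

To bound the variance, note that $\mathbb E\operatorname{Var}(T\mid\xi)\le\|H\|_F^2$. Let $\xi^{(j)}$ denote $\xi$ with its $j$th sign flipped, which has the same law as $\xi$. Then

$$\partial_j\mathbb E[T\mid\xi]=(H\xi)^T\partial_jp+H_{\cdot j}^T\,\bar p(\xi^{(j)}).$$

The Efron–Stein inequality, the bound $\|\partial p\|\le C$, and (10) give $\operatorname{Var}T\le C\|H\|_F^2\le Cm\|\Sigma\|$.

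Suppose that $m>C_1(\|\Sigma\|+\|M\|_F^2)$ for a sufficiently large constant $C_1$. With probability at least $1-\alpha$ we then have $T\ge\gamma m/2$ and $\|q\|\le C\sqrt m$, and hence $\hat\kappa_2\ge cm$. This gives (3) in this case. In the opposite case, (3) follows from (12).

**Proof of (4).** Choose a sign vector $\sigma$ such that $v=M\sigma$ has norm $\|M\|_{\infty\to2}$, and use the saturation design with this $\sigma$. Let $\mu(u)=\mathbb E[v^TY\mid U=u]$. By (9) and the bound $|v_i|\le\Lambda$,

$$\mu'(u)=2\sum_j\sigma_j\,\mathbb E[v^T\partial_jp\mid U=u]\ge2\gamma\|v\|^2-C_2\|M\|_F^2.$$

If $\gamma\|v\|^2\le C_2\|M\|_F^2$, then (4) follows from (12). Otherwise $\mu'\ge\gamma\|v\|^2>0$ on $[0,1]$. Let $\hat U$ minimize $|\mu(u)-v^TY|$ over $u\in[0,1]$, so that

$$|\hat U-U|\le\frac{|v^TY-\mu(U)|}{\gamma\|v\|^2}.$$

Apply (10) conditionally on $U$. With probability at least $1-\alpha$, the right side is at most $C/\|v\|$, in which case $\hat\kappa_3\ge c\|v\|^2-1$. ∎

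### E.4 Proof of Lemma 5

For $\lambda\ge0$, the quantity $\rho\|\lambda\|$ is the maximum of $\lambda^Ty$ over $y\ge0$ with $\|y\|\le\rho$. By the minimax theorem, the first hypothesis gives such a $y$ with

$$\sum_j(\|m_j\|-y_j)_+\le k.$$

Similarly, $\rho^2\|\Sigma\|$ is the maximum of $\operatorname{tr}(L\Sigma)$ over $L\succeq0$ with $\operatorname{tr}L\le\rho^2$. The second hypothesis therefore gives such an $L$ with $\operatorname{tr}((M^TM-L)\Sigma)\le k$ for all $\Sigma\in\mathcal K$. This semidefinite program is strictly feasible, so duality provides a diagonal $D\succeq0$ with $\operatorname{tr}D\le k$ and $M^TM\preceq D+L$.

The map $(D^{1/2}z,L^{1/2}z)\mapsto Mz$ is then a contraction. Hence $M=K_1D^{1/2}+K_2L^{1/2}$ for matrices with $\|K_1\|,\|K_2\|\le1$. The matrix $M_1=K_1D^{1/2}$ satisfies $\|M_1\|_{\infty\to2}^2\le k$ and $\|M-M_1\|_F\le\rho$.

Obtain $M_2$ by shortening column $j$ of $M_1$, where necessary, to length $(\|m_j\|-y_j)_+$. Shortening columns cannot increase $\|\cdot\|_{\infty\to2}$, so $\Gamma(M_2)\le2k$. Column $j$ moves by at most $y_j+\|(M-M_1)_{\cdot j}\|$. Thus $\|M_1-M_2\|_F\le2\rho$, and $\|M-M_2\|_F\le3\rho$. ∎
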